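\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}\newcommand{\F}{\mathbb F}
\newcommand{\Ind}{\mathbb I}\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}\newcommand{\VC}{\mathrm{VCdim}}\newcommand{\Dev}{\mathrm{Dev}}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem*{remark}{Remark}

\title{The Fat-Shattering Dimension Is the\\ Independence Threshold for Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal uniform convergence bounds are known for fully independent samples. We determine how much of this independence is needed. If the fat-shattering (or VC) dimension is $d$, then $(d+1)$-wise independence gives uniform convergence at the optimal scale on every domain, while $d$-wise independence can fail completely. Moreover, the optimal sample complexity is already attained under $O(d+\ln(1/\delta))$-wise independence, and it is attained at the optimal scale with a logarithmic factor more independence.

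\medskip\noindent\emph{Keywords:} Uniform convergence, Fat-shattering dimension, Limited independence
\end{abstract}

\section{Introduction}
Let $\cF$ be a class of bounded real-valued functions on $\cX$, and let $X_1,\dots,X_m$ have a common law $P$. Uniform convergence is the statement that
\[
\Dev(\cF):=\sup_{f\in\cF}\Bigl|\frac1m\sum_{i=1}^m f(X_i)-\int f\,dP\Bigr|
\]
is at most $\e$, with probability at least $1-\delta$, once $m$ exceeds a threshold that does not depend on $P$. The least such threshold is the sample complexity. This property justifies empirical risk minimization, and it allows one data set to serve both for choosing a model and for evaluating it.

For independent samples, the worst case is now understood. Uniform convergence is characterized by the VC dimension for binary classes \citep{VC71} and by the fat-shattering dimension in general \citep{ABCH97}. Using the entropy estimates of \citet{RV06}, \citet{CEP25} proved that $O(\e^{-2}(\fat_{c\e}(\cF)+\ln(1/\delta)))$ samples suffice. \citet{AMMSW26} identified the optimal scale of the dimension, and \citet{AHMW26} obtained the optimal scale and the optimal rate together.

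This theory rests on symmetrization, which uses the joint law of all $m$ points. A single function needs far less. Pairwise independence gives the law of large numbers \citep{Ete81}, and $O(\ln(1/\delta))$-wise independence gives Chernoff bounds \citep{BR94,SSS95}. These facts are the basis of sampling by hash functions or from short seeds. They extend to a class by a union bound, but the result depends on the domain. For VC dimension $d$ on $N$ points, one takes both the independence and $m\e^2$ of order $d\ln N$; with bounded independence, the samples of \citet{GR97} grow polynomially with $N$. Better results are available for special geometric families \citep{Mul96}. Bounds for weakly dependent data \citep{Yu94,DDDJ19} do not apply, since a $k$-wise independent sample can be a function of any $k$ of its points.

In this work we show that the dimension that governs the sample size also governs the independence required, with an exact threshold. We also prove the theorems of \citet{CEP25} and \citet{AHMW26} under an amount of independence that depends on neither $m$ nor the domain.

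\section{Preliminaries}
We write $\N=\{1,2,\dots\}$, $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The notation $A\lesssim B$ means that $A\le CB$ for a universal constant $C$. For a random variable $Y$, we put $\|Y\|_q=(\E|Y|^q)^{1/q}$. All sets and functions are measurable. As in \citet{CEP25}, classes are countable, and the ``first'' member with some property refers to a fixed enumeration.

A \emph{sample} is a sequence $X_1,\dots,X_m$ of $\cX$-valued random variables with a common law $P$. It is \emph{$k$-wise independent} if every collection of at most $k$ of them is independent. Its empirical measure is $P_m$, and we write $Pf=\int f\,dP$ and $X_I=(X_i)_{i\in I}$. For $A\subset\cX^j$, we denote by $U(A)$ the fraction of $j$-tuples of distinct indices $(i_1,\dots,i_j)$ with $(X_{i_1},\dots,X_{i_j})\in A$. The space $\cX^0$ is a single point.

A \emph{partial concept} \citep{Lon01,AHHM21} is a pair $h=(h^+,h^-)$ of disjoint subsets of $\cX$. It realizes a binary labeling of some points if those labeled $1$ lie in $h^+$ and those labeled $0$ lie in $h^-$. For a class $\cH$ of partial concepts, $\VC(\cH)$ is the largest size of a set all of whose labelings are realized. We put
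\[
\Delta(h):=P_m(h^+)+P(h^-)-1,\qquad \Delta(\cH):=\sup_{h\in\cH}\Delta(h)_+ .
\]

\section{The Uniform Convergence Bounds}

\begin{definition}[Fat-shattering dimension]
Let $\gamma>0$. A finite set $S\subset\cX$ is $\gamma$-shattered by $\cF$ if there is $r\colon S\to\R$ such that, for each $B\subset S$, some $f\in\cF$ satisfies $f\ge r+\gamma$ on $B$ and $f\le r-\gamma$ on $S\setminus B$. The supremum of the sizes of such sets is $\fat_\gamma(\cF)$.
\end{definition}

For $\{0,1\}$-valued classes and $\gamma\le1/2$, this is the VC dimension. Functions with values in an open interval of length $2\gamma$ do not $\gamma$-shatter any point. Hence, even for independent samples, a bound on $\fat_\gamma(\cF)$ cannot guarantee an accuracy better than $2\gamma$. This is what we mean by the optimal scale.

\begin{theorem}[The threshold]\label{thm:threshold}
For every $d\in\N$, the following hold.
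\begin{enumerate}
\item[(i)] There is a sequence $\eta_d(m)\to0$ such that, for every domain $\cX$, every $\gamma>0$, every $\cF\subset[a,b]^\cX$ with $\fat_\gamma(\cF)\le d$, and every $(d+1)$-wise independent sample,
\[
\E\bigl(\Dev(\cF)-2\gamma\bigr)_+\le(b-a)\,\eta_d(m).
\]
\item[(ii)] There is a $\{0,1\}$-valued class $\cF_d$ of VC dimension $d$ such that, for every $m$, some $d$-wise independent sample of size $m$ has $\Dev(\cF_d)\ge0.99$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal sample complexity]\label{thm:rate}
There are universal constants $C,c>0$ with the following property. Let $\cF\subset[a,b]^\cX$, $d\in\N$, $0<\e<b-a$ and $0<\delta<1$, and consider a $k$-wise independent sample of size
\[
m\ge C\,\frac{(b-a)^2}{\e^2}\Bigl(d+\ln\frac1\delta\Bigr).
\]
\begin{enumerate}
\item[(i)] If $\fat_\gamma(\cF)\le d$ and $k\ge C\bigl(d\ln\frac{2(b-a)}{\e}+\ln\frac1\delta\bigr)$, then $\Dev(\cF)\le2\gamma+\e$ with probability at least $1-\delta$.
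\item[(ii)] If $\fat_{c\e}(\cF)\le d$ and $k\ge C\bigl(d+\ln\frac1\delta\bigr)$, then $\Dev(\cF)\le\e$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Between these two regimes convergence can be slow. For binary classes we determine its exponent at the threshold.

\begin{theorem}[Rates near the threshold]\label{thm:slow}
Let $d<k\le2d$ and $m\ge k$. For every $\{0,1\}$-valued class $\cF$ of VC dimension at most $d$ and every $k$-wise independent sample,
\[
\E\,\Dev(\cF)\le C_d\,m^{-(1-d/k)}\ln m,
\]
where $C_d$ depends only on $d$. For $k=d+1$ the exponent is optimal: some $(d+1)$-wise independent sample has $\E\,\Dev(\cF_d)\ge m^{-1/(d+1)}/11$.
\end{theorem}

We comment on these statements before proving them.

For independent samples, parts (i) and (ii) of Theorem~\ref{thm:rate} are the main upper bounds of \citet{AHMW26} and \citet{CEP25}, respectively, and the sample size is optimal already in that case. The independence in part (ii) is also of optimal order. The term $d$ is needed by Theorem~\ref{thm:threshold}(ii). For the other term, the Gilbert--Varshamov bound gives $m$ fair bits that are $k$-wise independent and all vanish with probability at least $\frac12(k/em)^k$. So accuracy $1/4$ with $m=O(\ln(1/\delta))$ forces $k=\Omega(\ln(1/\delta))$.

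The zero-one loss class of a binary class has the same VC dimension as the class itself. Hence empirical risk minimization learns agnostically from $(d+1)$-wise independent examples, and it has optimal sample complexity under $O(d+\ln(1/\delta))$-wise independence.

Three quantitative questions remain open. Our proof of Theorem~\ref{thm:threshold}(i) gives only a tower-type sample size for real-valued classes. We do not know whether the logarithm in the condition on $k$ in Theorem~\ref{thm:rate}(i) is necessary. We also do not know whether the exponent in Theorem~\ref{thm:slow} is optimal for $d+1<k<2d$.

The dependent sample is never symmetrized in our proofs. For Theorem~\ref{thm:threshold}, we apply a regularity lemma to the set of $(d+1)$-tuples on which a given labeling is missing. For Theorem~\ref{thm:rate}, we chain over functions determined by few sample points. Conditioning on such points is the basic idea of sample compression \citep{LW86}, which \citet{MY16} combined with weak learners. The passage through partial concepts follows \citet{Lon01} and \citet{AMMSW26}. \citet{AHMW26} build covers from learning rules and align them before chaining; in our argument the alignment follows from inequality~\eqref{eq:align} below.

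\section{Auxiliary results}
The first lemma is a conditional form of the usual moment bound under limited independence.

\begin{lemma}\label{lem:moment}
There is a universal $K\ge1$ such that the following holds. Let the sample be $k$-wise independent, let $I\subset[m]$ have at most $u$ elements, and let $q\ge2$ be even with $q+u\le k$. If $\phi\colon\cX\to[-1,1]$ is a random function determined by $X_I$, then
\[
\E\bigl[\,|(P_m-P)\phi|^q\bigm|X_I\bigr]^{1/q}\le K\Bigl(\sqrt{\frac{q\,P\phi^2}{m}}+\frac{q+u}{m}\Bigr).
\]
\end{lemma}
\begin{proof}
The indices in $I$ contribute at most $2u/m$. Expand $\bigl(\sum_{i\notin I}(\phi(X_i)-P\phi)\bigr)^q$. Each term involves $X_I$ and at most $q$ other points, so its conditional expectation is the same as for an independent sample. For an independent sample, the claim is the moment form of Bernstein's inequality.
\end{proof}

The next lemma passes to partial concepts without any loss in the scale.

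\begin{lemma}\label{lem:levels}
Let $\cF\subset[a,b]^\cX$. For $t\in\R$, let $\cH_t$ consist of the pairs $h_{f,t}=(\{f\ge t+\gamma\},\{f\le t-\gamma\})$ with $f\in\cF$. Then $\VC(\cH_t)\le\fat_\gamma(\cF)$ and
\[
\sup_{f\in\cF}(P_m-P)f\le2\gamma+\int_a^b\Delta(\cH_t)\,dt .
\]
\end{lemma}
\begin{proof}
The first claim follows from the definitions. For real $u,v$ we have $\int_\R(\Ind\{u\ge t+\gamma\}-\Ind\{v>t-\gamma\})\,dt=u-v-2\gamma$. Averaging gives $(P_m-P)f-2\gamma=\int_\R\Delta(h_{f,t})\,dt$. If $t\notin[a,b]$, one of the two sets in $h_{f,t}$ is empty, so $\Delta(h_{f,t})\le0$.
\end{proof}

We now prepare the bound on $\Delta(\cH)$ at the threshold. It needs a law of large numbers for tuples of length at most $d$.

\begin{lemma}\label{lem:ustat}
If the sample is $(d+1)$-wise independent, $0\le j\le d<m$ and $A\subset\cX^j$, then $\E|U(A)-P^j(A)|\le d/\sqrt{m-d}$.
\end{lemma}
\begin{proof}
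Let $\phi_l(x_1,\dots,x_l)$ be the integral of $\Ind_A$ over its last $j-l$ variables, and let $U_l$ be the average of $\phi_l$ over sample points with distinct indices. Then $U_j=U(A)$ and $U_0=P^j(A)$. The difference $U_l-U_{l-1}$ is an average, over $(l-1)$-tuples $I$, of
\[
\frac1{m-l+1}\sum_{i\notin I}\bigl(\phi_l(X_I,X_i)-\phi_{l-1}(X_I)\bigr).
\]
The summands are bounded by $1$. They are orthogonal, since any two of them involve only $l+1\le d+1$ points. Hence $\|U_l-U_{l-1}\|_2\le1/\sqrt{m-d}$, and we sum over $l$.
\end{proof}

We also need the weak hypergraph form of Szemer\'edi's regularity lemma \citep{Sze78,Chu91}. We include its standard proof.

\begin{lemma}[Regularity]\label{lem:reg}
Let $\mu$ be the product of probability measures $\mu_0,\dots,\mu_n$, let $B$ be a subset of the product space, and let $0<\tau<1$. There are partitions $\cP_0,\dots,\cP_n$ of the factors, of sizes bounded in terms of $n$ and $\tau$, and a set $B^*\subset B$ with $\mu(B^*)\le2\tau$, with the following property. If a box $\prod_iC_i$ with $C_i\in\cP_i$ meets $B\setminus B^*$, then it has positive measure, and
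\[
\mu\Bigl(B\cap\prod_iA_i\Bigr)\ge\frac\tau2\,\mu\Bigl(\prod_iA_i\Bigr)
\quad\text{whenever }A_i\subset C_i\text{ and }\mu_i(A_i)\ge\tau\mu_i(C_i)\text{ for all }i .
\]
\end{lemma}
\begin{proof}
Start with the trivial partitions. Call a box dense if it has positive measure and $B$ has density at least $\tau$ in it. Call it irregular if it is dense and some sets $A_i$ violate the inequality above. If the irregular boxes have total measure more than $\tau$, refine the partitions by one violating choice of the $A_i$ for each of them. This increases the squared $L_2$ norm of the conditional expectation of $\Ind_B$ given the boxes by at least $\tau\cdot\tau^{n+1}(\tau/2)^2$. So the process stops within $4\tau^{-n-4}$ steps. Let $B^*$ be the part of $B$ in boxes that are irregular or not dense.
\end{proof}

The following lemma is the core of Theorem~\ref{thm:threshold}.

\begin{lemma}\label{lem:threshold}
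For every $d\in\N$, we have $\E\,\Delta(\cH)\to0$ as $m\to\infty$, uniformly over all domains, all classes with $\VC(\cH)\le d$, and all $(d+1)$-wise independent samples.
\end{lemma}
\begin{proof}
Fix $0<\tau<1/2$. We write $o(1)$ for quantities that tend to zero as $m\to\infty$ at a rate dep	ending only on $d$ and $\tau$.

For $J\subsetneq[d+1]$, let $B_J$ be the set of $x\in\cX^{d+1}$ on which no member of $\cH$ realizes the labeling equal to $1$ on $J$ and $0$ elsewhere. View $B_J$ as a subset of $\cX^J\times\prod_{i\notin J}\cX$, where $\cX^J$ is a single factor, and apply Lemma~\ref{lem:reg} with the measure $P^{d+1}$. We obtain a partition $\cP_{J,0}$ of $\cX^J$, partitions $\cP_{J,i}$ of $\cX$ for $i\notin J$, and a set $B_J^*$. Call a box \emph{good} if it meets $B_J\setminus B_J^*$. None of these objects is random.

Let $h$ be the first member of $\cH$ with $\Delta(h)\ge\sup_{h'}\Delta(h')-\tau$. Call a cell $C\in\cP_{J,i}$, where $i\in[d+1]\setminus J$, \emph{heavy} if $P(C\cap h^-)\ge\tau P(C)$. Let $R\subset\cX$ be the set of points whose cells in all these partitions are heavy. Then
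\[
P(h^-\setminus R)\le(d+1)2^{d+1}\tau .
\]
The set $R$ belongs to a fixed family whose size is bounded in terms of $d$ and $\tau$, so $\E|(P_m-P)(R)|=o(1)$ by Lemma~\ref{lem:ustat}. Put $\alpha=P_m(h^+\cap R)$. Since $P_m(h^+)\le\alpha+1-P_m(R)$ and $P(h^-)\le P(R)+P(h^-\setminus R)$,
\begin{equation}\label{eq:alpha}
\E\,\Delta(\cH)\le\E\alpha+\tau+(d+1)2^{d+1}\tau+o(1).
\end{equation}
It remains to bound $\E\alpha$.

Consider any $x\in(h^+\cap R)^{d+1}$. Some labeling of $x$ is not realized, because $\VC(\cH)\le d$; this is also true if two coordinates coincide. The all-one labeling is realized by $h$, so $x\in B_J$ for some $J\subsetneq[d+1]$. Either $x\in B_J^*$, or $x$ lies in a good box $C_0\times\prod_{i\notin J}C_i$ in which every $C_i$ with $i\notin J$ is heavy. Call $C_0\in\cP_{J,0}$ \emph{blocked} if it is the first side of such a box. We have shown that
\begin{equation}\label{eq:count}
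\Bigl(\alpha-\frac dm\Bigr)_+^{d+1}\le U\bigl((h^+\cap R)^{d+1}\bigr)
\le\sum_J\Bigl(U(B_J^*)+\sum_{C_0\text{ blocked}}U\bigl(C_0\cap(h^+)^J\bigr)\Bigr).
\end{equation}
By $(d+1)$-wise independence, $\E\,U(B_J^*)=P^{d+1}(B_J^*)\le2\tau$.

To treat the blocked cells, fix $J$ and a good box $C=C_0\times\prod_{i\notin J}C_i$. Choose $n=n(d,\tau)$ with $(1-\tau^{d+2}/2)^n\le\tau$. Independently of the sample, draw $z^1,\dots,z^n$ independently from the product measure conditioned on $\prod_{i\notin J}C_i$. For $T\subset[n]$, define
\[
D_T:=\{x\in C_0:(x,z^s)\notin B_J\text{ for all }s\in T\},\qquad
\xi_C:=\E_z\sum_{T\subset[n]}\bigl|U(D_T)-P^J(D_T)\bigr| .
\]
Since $|J|\le d$, Lemma~\ref{lem:ustat} gives $\E\xi_C=o(1)$.

Now fix an outcome of the sample for which all $C_i$ with $i\notin J$ are heavy. Put $A=\prod_{i\notin J}(C_i\cap h^-)$ and $T=\{s:z^s\in A\}$. If $x\in(h^+)^J$ and $z\in A$, then $h$ shows that $(x,z)\notin B_J$. Therefore $C_0\cap(h^+)^J\subset D_T$.

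Let $L$ be the set of $x\in C_0$ for which $\{z\in A:(x,z)\in B_J\}$ has density less than $\tau/2$ in $A$. Lemma~\ref{lem:reg} forces $P^J(L)<\tau P^J(C_0)$. For $x\in C_0\setminus L$, each $z^s$ satisfies both $z^s\in A$ and $(x,z^s)\in B_J$ with probability at least $\tau^{d+2}/2$. Such an $x$ therefore belongs to $D_T$ with probability at most $\tau$. Hence $\E_zP^J(D_T)\le2\tau P^J(C_0)$, and
\[
U\bigl(C_0\cap(h^+)^J\bigr)\le2\tau P^J(C_0)+\xi_C .
\]

Use this bound with one box for each blocked cell. The inner sum in \eqref{eq:count} is then at most $2\tau+\sum_{C\text{ good}}\xi_C$, and the number of boxes is bounded in terms of $d$ and $\tau$. By Jensen's inequality,
\[
\E\alpha\le(2^{d+3}\tau)^{1/(d+1)}+o(1).
\]
Substitute this in \eqref{eq:alpha}, let $m\to\infty$, and then let $\tau\to0$.
\end{proof}

We turn to the optimal rate. Our weak learner is the one-inclusion predictor of \citet{HLW94}, used for partial concepts as in \citet{Lon01} and \citet{AHHM21}.

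\begin{lemma}[Weak learner]\label{lem:weak}
Let $\VC(\cH)\le d$ with $d\in\N$, and put $r=4d$. One can measurably assign to each $T\in(\cX\times\{0,1\})^r$ a function $w_T\colon\cX\to[0,1]$ so that, for every $h\in\cH$ and every distribution $D$ on $(h^+\times\{1\})\cup(h^-\times\{0\})$,
\[
\E_{T\sim D^r}\,\E_{(x,y)\sim D}|w_T(x)-y|\le1/4 .
\]
\end{lemma}
\begin{proof}
\citet{HLW94} show that every $V\subset\{0,1\}^{r+1}$ of VC dimension at most $d$ has a rule for predicting each coordinate from the others that errs on at most $d$ coordinates of each $v\in V$. Fix such a rule for each $V$, extended arbitrarily to all inputs. Given $T$, $x$ and $i\in[r+1]$, insert $x$ in position $i$ among the points of $T$. Let $V$ be the set of labelings of the resulting sequence realized by $\cH$, and predict coordinate $i$ from the labels in $T$. Define $w_T(x)$ as the average of these predictions over $i$. By exchangeability, the expected error is at most $d/(r+1)$.
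\end{proof}

We chain along the successive rounds of boosting \citep{FS97}.

\begin{lemma}\label{lem:chain}
There is a universal $K_1\ge1$ such that the following holds. Let $\VC(\cH)\le d$ with $d\in\N$, let $p\ge d$, and let $0<\theta<1$. If $m\ge p/\theta^2$ and the sample is $k$-wise independent with $k\ge K_1(p+d\ln(1/\theta))$, then $\|\Delta(\cH)\|_p\le K_1\theta$.
\end{lemma}
\begin{proof}
Put $r=4d$ and $\rho=2\sqrt2/3<1$, and define $N\in\N$ by $\rho^N\le\theta<\rho^{N-1}$.

\emph{The test sets.} Let $\Omega$ be the disjoint union of $[m]$ and $\cX$. Let $\lambda$ be the equal mixture of the uniform distribution on $[m]$ and of $P$. An element $i\in[m]$ stands for the labeled point $(X_i,1)$, and an element $z\in\cX$ stands for $(z,0)$. For $T_1,\dots,T_N\in\Omega^r$, put
\[
G_0:=\emptyset,\qquad G_n:=\Bigl\{x:\frac1n\sum_{j=1}^nw_{T_j}(x)\ge\frac12\Bigr\},
\]
\[
\Xi_n:=\bigl|(P_m-P)(G_{n-1}\cap G_n)\bigr|
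+\frac{\bigl|(P_m-P)(\Ind_{G_n}-\Ind_{G_{n-1}})\bigr|}{\sqrt{P(G_n\triangle G_{n-1})}+\theta}.
\]
Choose a universal $A$ with $2^{8/A}\le\rho^{-1/6}$, and let $q_n$ be the least even integer that is at least $2p+Adn$. Then $(q_n+rn)/m\lesssim n\theta^2$. If $K_1$ is large enough, we also have $q_n+rn\le k$ for all $n\le N$.

For fixed $T_1,\dots,T_n$, the sets $G_{n-1}$ and $G_n$ are determined by at most $rn$ sample points with fixed indices. Lemma~\ref{lem:moment} therefore gives $\|\Xi_n\|_{q_n}\lesssim n\theta$. The measure $\lambda$ is not random, so Fubini's theorem yields
\begin{equation}\label{eq:Y}
\|Y_n\|_{q_n}\lesssim n\theta,\qquad\text{where}\quad Y_n:=\Bigl(\int\Xi_n^{q_n}\,d\lambda^{rn}\Bigr)^{1/q_n}.
\end{equation}

\emph{Boosting.} Fix an outcome of the sample and any $h\in\cH$ with $\Delta(h)\ge0$. The set $\Omega_h=\{i:X_i\in h^+\}\cup h^-$ has $\lambda(\Omega_h)=(1+\Delta(h))/2\ge1/2$. Let $D_1$ be $\lambda$ conditioned on $\Omega_h$. Given $D_n$, draw $T_n$ from $D_n^r$ conditioned on the event that $\ell_n(x,y):=|w_{T_n}(x)-y|$ has $D_n$-mean at most $1/3$. By Lemma~\ref{lem:weak} and Markov's inequality, this event has probability at least $1/4$. Let $D_{n+1}$ be proportional to $2^{\ell_n}D_n$.

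Since $1\le2^{\ell}\le1+\ell$ on $[0,1]$, each normalizing constant lies in $[1,4/3]$. This has two consequences. First, $dD_n/d\lambda\le2^n$. So $(T_1,\dots,T_n)$ has density at most $4^n2^{rn(n+1)/2}\le2^{8dn^2}$ with respect to $\lambda^{rn}$, and
\begin{equation}\label{eq:change}
\bigl(\E_T\,\Xi_n^{q_n}\bigr)^{1/q_n}\le2^{8dn^2/q_n}\,Y_n\le\rho^{-n/6}\,Y_n .
\end{equation}
Second, $\int2^{\ell_1+\dots+\ell_n}\,dD_1\le(4/3)^n$. A point misclassified by $G_n$ has $\ell_1+\dots+\ell_n\ge n/2$, so such points have $D_1$-measure at most $\rho^n$. Therefore
\[
e_n:=P_m(h^+\setminus G_n)+P(h^-\cap G_n)\le2\rho^n\qquad(0\le n\le N).
\]

\emph{Chaining.} For any sets $G$ and $G'$,
\begin{equation}\label{eq:basic}
\Delta(h)\le P_m(G)-P(G')+P_m(h^+\setminus G)+P(h^-\cap G').
\end{equation}
Take $G=G_{n-1}\cap G_n$ and $G'=G_{n-1}\cup G_n$. Since $\Delta(h)\ge0$, we get
\begin{equation}\label{eq:align}
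P(G_n\triangle G_{n-1})\le(P_m-P)(G)+e_{n-1}+e_n\le\Xi_n+4\rho^{n-1}.
\end{equation}
Thus consecutive sets are close even where $h$ is undefined. Next take $G=G'=G_N$ in \eqref{eq:basic} and telescope. Using \eqref{eq:align} and $\theta\le\rho^{n-1}$,
\[
\Delta(h)\le e_N+\sum_{n=1}^N(P_m-P)(\Ind_{G_n}-\Ind_{G_{n-1}})
\le2\theta+\sum_{n=1}^N\bigl(\Xi_n^{3/2}+3\rho^{(n-1)/2}\,\Xi_n\bigr).
\]
Average over $T_1,\dots,T_N$ and apply \eqref{eq:change}. The resulting bound does not depend on $h$, so
\[
\Delta(\cH)\le2\theta+\sum_{n=1}^N\bigl(\rho^{-n/4}\,Y_n^{3/2}+3\rho^{(n-1)/2-n/6}\,Y_n\bigr).
\]
Finally, use \eqref{eq:Y} together with $q_n\ge2p$ and $\sqrt\theta\le\rho^{(n-1)/2}$. This gives
\[
\|\Delta(\cH)\|_p\lesssim\theta\sum_{n\ge1}n^{3/2}\rho^{n/4}\lesssim\theta .\qedhere
\]
\end{proof}

We will also use the following special case, which is a weak form of the $\e$-net theorem for partial concepts \citep{BCT25}.

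\begin{lemma}\label{lem:net}
Let $\VC(\cH)\le d$ with $d\in\N$, and let $Q$ be a finitely supported distribution. The support of $Q$ contains a set $S$ of at most $\lceil4K_1^2\rceil d$ points such that every $h\in\cH$ with $S\subset h^+$ has $Q(h^-)\le1/2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:chain} to an independent sample from $Q$, with $p=d$ and $\theta=1/(2K_1)$. Some outcome has $\Delta(\cH)\le1/2$. Let $S$ be its set of points.
\end{proof}

The last ingredient consists of two known entropy bounds.

\begin{lemma}\label{lem:entropy}
There are universal $C_0\ge1$ and $0<c_0\le1$ such that the following hold for every $P$ and every $0<t<1$.
\begin{enumerate}
\item[(i)] \citep[Theorem~1]{MV03} If $\cF\subset[0,1]^\cX$, every subset of $\cF$ that is $t$-separated in $L_2(P)$ has at most $(2/t)^{C_0\fat_{c_0t}(\cF)}$ elements.
\item[(ii)] \citep{Hau95} If $\cF\subset\{0,1\}^\cX$ has VC dimension at most $d$, every subset of $\cF$ that is $t$-separated in $L_1(P)$ has at most $e(d+1)(2e/t)^d$ elements.
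\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
For part (i), apply Lemma~\ref{lem:levels} to $\cF$ and to $-\cF$, take expectations, and use Lemma~\ref{lem:threshold} for each $t$.

For part (ii), we use the classical polynomial construction of \citet{Jof74}. Let $\cX$ be the disjoint union of the planes $\F_p^2$ over all primes $p>d$. Let $\cF_d$ consist of the indicators of the graphs of polynomials of degree less than $d$, each in its own plane. Any $d$ points of one plane with distinct abscissas are shattered. A shattered set lies on a single graph, and any $d$ points of a graph determine it. So no $d+1$ points are shattered, and the VC dimension is $d$.

Given $m$, take a prime $p>\max\{d,100m^2\}$ and let $P$ be uniform on $\F_p^2$. Draw $u_1,\dots,u_m\in\F_p$ independently and uniformly. If they are distinct, put $v_i=\varphi(u_i)$ for a uniformly random polynomial $\varphi$ of degree less than $d$. Otherwise, draw the $v_i$ independently and uniformly. Given the $u_i$, the $v_i$ are uniform and $d$-wise independent in both cases. Hence $X_i=(u_i,v_i)$ is a $d$-wise independent sample from $P$. With probability at least $0.99$, the whole sample lies on one graph, whose measure is $1/p\le0.01$.
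\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\begin{proof}[Proof of (i)]
Put $p=d+\ln(2/\delta)$ and $\theta=\e/(eK_1(b-a))$. If $C$ is large enough, Lemma~\ref{lem:chain} applies to each class $\cH_t$ of Lemma~\ref{lem:levels}. By Minkowski's inequality,
\[
\Bigl\|\int_a^b\Delta(\cH_t)\,dt\Bigr\|_p\le(b-a)K_1\theta=\frac\e e .
\]
By Markov's inequality and Lemma~\ref{lem:levels}, $\sup_f(P_m-P)f$ exceeds $2\gamma+\e$ with probability at most $e^{-p}\le\delta/2$. The same holds for $-\cF$.
\end{proof}

\begin{proof}[Proof of (ii)]
After rescaling, assume that $[a,b]=[0,1]$. Let $C_1\ge4$ be a universal constant, to be fixed at the end. Choose $\theta=2^{-l}$ with $\e/(2C_1)<\theta\le\e/C_1$, and put $c=c_0/(2C_1)$, so that $\fat_{c_0\theta}(\cF)\le d$. Let $u=\lceil4K_1^2\rceil d$, and let $q$ be the least even integer with
\[
q\ge4C_0d+4u+2+\ln(2/\delta).
\]
If $C$ is large enough, then $k\ge q+u$ and $s:=\sqrt{q/m}\le\theta$.

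\emph{Chaining over a fixed net.} Let $\cG_0$ consist of one function of $\cF$. For $j\in[l]$, let $\cG_j$ be a maximal $2^{-j}$-separated subset of $\cF$ in $L_2(P)$. By Lemma~\ref{lem:entropy}(i), $|\cG_j|\le4^{C_0dj}$, and so $|\cG_j|^{1/q}\le2^{j/2}$. For $g\in\cG_j$, choose $g'\in\cG_{j-1}$ within distance $2^{1-j}$ of $g$. Lemma~\ref{lem:moment} with $I=\emptyset$ gives
\[
\Bigl\|\max_{g\in\cG_j}|(P_m-P)(g-g')|\Bigr\|_q\le2^{j/2}K(2^{1-j}\theta+\theta^2)\le3K2^{-j/2}\theta .
\]
The function in $\cG_0$ contributes at most $2K\theta$. Summing over $j$ and using Markov's inequality, we find that, with probability at least $1-e^{-q}$,
\begin{equation}\label{eq:netbound}
\max_{g\in\cG_l}|(P_m-P)g|\le10eK\theta .
\end{equation}

\emph{The remainders.} We must show that functions close to the net under $P$ are also close to it under $P_m$. Fix $g\in\cG_l$, a sign $\sigma\in\{-1,1\}$, and a level $t\in\{4\theta,8\theta,\dots,1\}$. Put
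\[
\cR:=\bigl\{\sigma(f-g):f\in\cF,\ P(f-g)^2\le\theta^2\bigr\},\qquad \alpha_t:=16e^2K(\theta/t)^{3/2}.
\]
For $I\subset[m]$, let $\psi_I$ be the first $\psi\in\cR$ with $\psi(X_i)\ge t$ for all $i\in I$, and put $W_I=\{\psi_I>t/2\}$. If there is no such $\psi$, put $W_I=\emptyset$. The set $W_I$ is determined by $X_I$, and Chebyshev's inequality gives $P(W_I)\le4(\theta/t)^2\le\alpha_t/4$.

Suppose that some $\phi\in\cR$ has $P_m(\phi\ge t)>\alpha_t$, and let $Q$ be $P_m$ conditioned on $\{\phi\ge t\}$. The partial concepts $(\{\psi\ge t\},\{\psi\le t/2\})$ with $\psi\in\cR$ have VC dimension at most $\fat_{t/4}(\cF)\le d$. Let $I$ index the set given by Lemma~\ref{lem:net}, so that $|I|\le u$. The function $\psi_I$ exists because $\phi$ is a candidate, and so $Q(W_I)\ge1/2$. Therefore
\begin{equation}\label{eq:witness}
(P_m-P)(W_I)\ge\alpha_t/4 .
\end{equation}

On the other hand, for fixed $I$ with $|I|\le u$, Lemma~\ref{lem:moment} gives
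\[
\|(P_m-P)(W_I)\|_q\le K(2s\theta/t+2s^2)\le4Ks\theta/t .
\]
Since $t\le1$ and $s\le\theta$, the probability of \eqref{eq:witness} is at most $(e^{-2}s\sqrt{t/\theta})^q\le e^{-2q}s^{q/2}$. We take a union bound over the following choices:
\begin{enumerate}
\item[(a)] at most $\theta^{-2C_0d}\le s^{-2C_0d}$ functions $g$;
\item[(b)] at most $2l\le1/s$ pairs $(\sigma,t)$;
\item[(c)] at most $(em/u)^u=(eq/u)^us^{-2u}\le e^qs^{-2u}$ sets $I$.
\end{enumerate}
By the choice of $q$, the total probability is at most $e^{-q}$. Outside this event, every $\phi$ in every class $\cR$ satisfies
\[
P_m\phi_+\le4\theta+\sum_tt\,P_m(\phi\ge t)\le4\theta+\sum_tt\,\alpha_t\lesssim\theta ,
\]
where the sums run over the dyadic levels above.

Every $f\in\cF$ is within distance $\theta$ of some $g\in\cG_l$. Using both signs gives $|(P_m-P)(f-g)|\le P_m|f-g|+\theta\lesssim\theta$. Together with \eqref{eq:netbound}, this shows that $\Dev(\cF)\lesssim\theta$ with probability at least $1-2e^{-q}\ge1-\delta$. The implied constant does not depend on $C_1$, so we take $C_1$ at least as large as this constant.
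\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:rate} uses the law of the sample only through Lemma~\ref{lem:moment}, so it covers other kinds of dependence. For example, let $X_1,\dots,X_m$ be a uniformly random ordering of a strongly Rayleigh random $m$-subset of a finite domain, such as a projection determinantal sample. Such laws are negatively associated and remain so under conditioning \citep{BBL09}. Conditioning on $X_I$ can only lower the other inclusion probabilities, so it changes all of them by at most $2|I|$ in total. Bernstein's inequality for negatively associated variables, applied to the positive and negative parts of $\phi$, then gives Lemma~\ref{lem:moment} for all $q$ and $u$. Hence both conclusions of Theorem~\ref{thm:rate} hold for these samples, with no condition on $k$.
\end{remark}

\section{Proof of Theorem~\ref{thm:slow}}
\begin{proof}[Proof of the upper bound]
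The constant $C_d$ may change from line to line. Draw $Y_1,\dots,Y_m$ independently from $P$, and independently of the sample. For $f\in\cF$, let $\pi f$ be the first member of $\cF$ that agrees with $f$ on $Y$. By the Sauer--Shelah lemma, $\cG=\{\pi f:f\in\cF\}$ has at most $(m+1)^d$ elements. We first condition on $Y$ and bound $\Dev(\cG)$.

For a fixed set $A$, put $Z=mP_m(A)$ and $\mu=mP(A)$. We claim that
\begin{equation}\label{eq:kth}
\E|Z-\mu|^k\le C_dM^{\lceil k/2\rceil}\le C_dM^d\qquad\text{whenever }M\ge\max\{1,\mu\}.
\end{equation}
For even $k$, the left-hand side is a central moment of a binomial variable. For odd $k$, use $|Z-\mu|^k\le(Z-\mu)^k+2\mu(Z-\mu)^{k-1}$, which holds because $Z\ge0$. The right-hand side has degree $k$, so its expectation is again the binomial one. This proves \eqref{eq:kth}.

Let $l=\lceil\log_2m\rceil$. By Lemma~\ref{lem:entropy}(ii), for $0\le j\le l$ there are $2^{-j}$-nets $\cG_j$ of $\cG$ in $L_1(P)$, contained in $\cG$, with $|\cG_j|\le C_d2^{jd}$ and $|\cG_0|=1$. Put $\cG_{l+1}=\cG$, which obeys the same size bound. The difference between $g\in\cG_j$ and its nearest point in $\cG_{j-1}$ is a difference of two indicators of sets of measure at most $2^{1-j}$. Apply \eqref{eq:kth} with $M=m2^{2-j}\ge1$. The expected maximal deviation over these differences is at most
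\[
m^{-1}\bigl(C_d2^{jd}M^d\bigr)^{1/k}\le C_d\,m^{d/k-1}.
\]
The same bound holds for the function in $\cG_0$. Summing over $j$ gives $\E\,\Dev(\cG)\le C_dm^{d/k-1}\ln m$.

It remains to control the sets $E_f=\{f\ne\pi f\}$. Let $B=\bigcup_f(E_f)^k\subset\cX^k$, which depends only on $Y$, and put $\beta=\E\,P^k(B)$. For every $f$,
\[
P(E_f)^k\le P^k(B),\qquad \bigl(P_m(E_f)-k/m\bigr)_+^k\le U(B).
\]
By $k$-wise independence, $\E\,U(B)=\beta$. Therefore $\E\,\Dev(\cF)\le\E\,\Dev(\cG)+2\beta^{1/k}+k/m$.

The number $\beta$ involves only independent points, so the double-sampling argument of \citet{VC71} applies. Let $Y'$ be an independent copy of $Y$, and let $n=\lceil(2d+k)\log_2(2m+1)\rceil$. Randomly swapping $Y_i$ with $Y_i'$ shows that the probability that two members of $\cF$ agree on $Y$ but disagree at $n$ or more positions of $Y'$ is at most $(2m+1)^{2d}2^{-n}\le m^{-k}$. Outside this event, each $E_f$ contains fewer than $n$ of the $Y_i'$. The sets $E_f$ have at most $(2m+1)^d$ traces on $Y'$, since each trace is determined by the values of $f$ on $Y$ and $Y'$. Choosing $k$ distinct positions of $Y'$ at random, we obtain
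\[
\beta\le m^{-k}+(2m+1)^d(n/m)^k\le C_d\,m^{d-k}(\ln m)^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Take a prime $p\in[2m,4m]$, and let $P$ be uniform on $\F_p^2$. Put $\beta=p^{-1/(d+1)}$ and $\lambda=p/(2p-1)$. Draw $u_1,\dots,u_m\in\F_p$ independently and uniformly, and let $I$ be the set of indices at which a value occurs for the first time. For $i\notin I$, draw $v_i$ independently and uniformly. Define $(v_i)_{i\in I}$ by one of two rules.
\begin{enumerate}
\item[(a)] With probability $\lambda$, draw a uniform polynomial $\varphi$ of degree less than $d$. Independently for each $i\in I$, put $v_i=\varphi(u_i)$ with probability $\beta$, and draw $v_i$ uniformly otherwise.
\item[(b)] With probability $1-\lambda$, draw a uniform polynomial $\varphi$ of degree exactly $d$, and put $v_i=\varphi(u_i)$ for all $i\in I$.
\end{enumerate}
Condition on the $u_i$. The law of $(v_i)_{i\in I}$ is invariant under adding the values of a polynomial of degree less than $d$, so any $d$ or fewer coordinates are jointly uniform. By the same invariance, $d+1$ coordinates are jointly uniform exactly when the coefficient of degree $d$ in their interpolating polynomial is uniform. Under (a), this coefficient is zero with probability $\beta^{d+1}=1/p$ and is drawn uniformly otherwise. Under (b), it is uniform on the nonzero elements. So its nonzero values are equally likely, and it vanishes with probability $\lambda(2p-1)/p^2=1/p$. Hence $X_i=(u_i,v_i)$ is a $(d+1)$-wise independent sample from $P$.

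Under (a), the indicator $f$ of the graph of $\varphi$ satisfies $\E(P_m-P)f=\beta(1-1/p)\,\E|I|/m$. Since $\E|I|/m\ge1-m/(2p)\ge3/4$ and $\beta\ge\frac12m^{-1/(d+1)}$,
\[
\E\,\Dev(\cF_d)\ge\lambda\beta\Bigl(1-\frac1p\Bigr)\frac34\ge\frac3{32}\,m^{-1/(d+1)}\ge\frac1{11}\,m^{-1/(d+1)}.\qedhere
\]
\end{proof}

\end{document}
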